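\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{geometry}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\var}{var}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\title{A sharp efficiency bound for black-box multilevel estimators with an infinite horizon and an unbiased adaptive algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomized unbiased estimators of Rhee and Glynn estimate $E(Y)$ from approximations $Y_n\to Y$, and their optimal distributions minimize the product of cost and variance within a fixed family of estimators. In this article, we minimize over algorithms instead. An algorithm may adaptively read any levels of independent replications, at cost $2^n$ for level $n$, and process the results freely. We identify a constant $\Gamma$, depending on the law of the approximations, that bounds the product from below for every algorithm that is unbiased with bounded variance near this law. It is also a local asymptotic minimax bound for biased algorithms. When levels are read in increasing order, we give a formula for $\Gamma$ and show that, if finite, it is attained by a coupled sum estimator whose path-dependent distribution is given by a Gittins-type index. We then construct an exactly unbiased algorithm that attains $\Gamma$ asymptotically for every law with strong order $p>1/2$ and bounded moments of some order $q>2$, without knowing the law, $p$ or $q$. For algorithms that read levels in order, this is impossible with $q=2$.
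\end{abstract}

\section{Introduction}

Many quantities associated with stochastic differential equations (SDEs) have the form $E(Y)$, where $Y$ cannot be sampled but is the $L^2$ limit of approximations $Y_n$ of increasing cost. The multilevel Monte Carlo method of Giles \cite{Gi} combines many coarse samples with a few fine ones. McLeish \cite{M} and Rhee and Glynn \cite{RG} removed its bias by stopping at a random level $N$. The efficiency of such an estimator is measured by the product of its expected cost and its variance (Glynn and Whitt \cite{GW}), and it depends strongly on the distribution of $N$.

Rhee and Glynn \cite{RG} and Cui et al.\ \cite{CLZZ} gave algorithms for the optimal distribution on finitely many levels. Kahal\'e \cite{K} characterized the optimal distribution with an infinite horizon through a convex hull. Zheng, Pan and Wang \cite{ZPW} described its tail when the level variances decay nearly geometrically, and proposed an adaptive algorithm that needs prior estimation on only a few levels. He and Zheng \cite{HZ} analysed the loss caused by approximating the optimal distribution of the single term estimator. Larger families have also been considered. Vihola \cite{V} matched the asymptotic efficiency of multilevel Monte Carlo by stratification, Schaden and Ullmann \cite{SU} found the best linear estimator on finitely many levels, and Dixon et al.\ \cite{D} studied how to learn such linear estimators from a pilot run.

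Each of these works fixes the form of the estimator and then tunes it. This leaves two questions. What is the best efficiency that any use of the same simulations can give? Can it be reached, with an infinite horizon and with no bias, when the law of the approximations is unknown?

We answer these questions in a black-box model, in which an algorithm reads levels of independent replications and pays only for the levels that it reads. We treat both the free model, where levels may be read in any order, and the ordered model, where each replication is refined one level at a time. Each model has a constant $\Gamma$, and the two constants differ by a factor of at most $2$. Our results are the following.
\begin{enumerate}
\item An algorithm that is unbiased with bounded variance near the true law has a product of cost and variance of at least $\Gamma$. Biased algorithms obey the same bound in the local asymptotic minimax sense (Theorem \ref{lower}).
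\item In the ordered model, $\Gamma$ is given by an integral of the values of optimal stopping problems. When it is finite, it is attained by a coupled sum of conditional expectations with an explicit path-dependent distribution (Theorem \ref{index}). No regularity of the level variances is needed.
\item In each model, one exactly unbiased algorithm attains $\Gamma$ as the budget grows, simultaneously for all laws with some strong order $p>1/2$ and bounded moments of some order $q>2$ (Theorem \ref{adaptive}). In the ordered model, $q>2$ cannot be replaced by $q=2$ (Proposition \ref{sharp}).
\end{enumerate}
For these laws, therefore, neither the removal of the bias nor the prior estimation costs anything to first order. The optimal value in \cite{RG,K,ZPW} is strictly larger than $\Gamma$ whenever it is finite and all levels are biased, and the ratio can be arbitrarily large.

Several ideas come from other fields. Inverse probability weighting of conditional expectations is the efficient method for missing data under a given observation rule (Robins, Rotnitzky and Zhao \cite{RRZ}). Information bounds for sequential sampling go back to Wolfowitz \cite{W}; see Armstrong \cite{A} and Li and Simchi-Levi \cite{LS} for experiments with adaptively assigned treatments. Lemma \ref{duality} is an analogue of Elfving's theorem \cite{E} on optimal design. The index in Section 4 is of the type introduced by Gittins \cite{G}, and the reduction of a monotone control problem to stopping problems follows the idea of Bank and El Karoui \cite{BE}. Path-dependent refinement was used in multilevel methods by Haji-Ali, Spence and Teckentrup \cite{HST}, among others. To our knowledge, the exact bound for algorithms that may interleave and revisit replications over infinitely many levels is new, as is its attainment by a single unbiased algorithm.

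Section 2 describes the estimators and the model. Section 3 proves the lower bound, and Section 4 derives the optimal distribution. Section 5 presents the adaptive algorithm. Section 6 contains examples, and Section 7 concludes.

\section{Randomized unbiased estimators and sampling algorithms}

Let $Y_n\to Y$ in $L^2$, and let $t_n=2^n$ be the cost of level $n\geq0$. Put $\Delta_n=Y_n-Y_{n-1}$ with $Y_{-1}=0$. If $N$ is an independent finite random level and $F_n=P(N\geq n)>0$, the coupled sum estimator is $Z=\sum_{n=0}^N\Delta_n/F_n$. By Theorem 2.1 of \cite{K}, $Z$ is square integrable if and only if the series below converges, and then $Z$ is unbiased and
\begin{equation}\label{varZ}
\var(Z)=\var(Y)+\sum_{n=0}^\infty\left(\frac1{F_{n+1}}-\frac1{F_n}\right)E[(Y_n-Y)^2].
\end{equation}
Let $g^*$ be the infimum over $F$ of $\var(Z)\sum_nt_nF_n$. Put $\beta_0=\var(Y)-E[(Y_0-Y)^2]$ and $\beta_n=E[(Y_{n-1}-Y)^2]-E[(Y_n-Y)^2]$ for $n\geq1$. When all $\beta_n$ are nonnegative, (\ref{varZ}) equals $\sum_n\beta_n/F_n$, and $g^*$ is the value of the problem studied in \cite{ZPW}.

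We now enlarge the class of estimators. Let $X_n\in\mathbb{R}^{d_n}$ be the output of level $n$. Its first coordinate is $Y_n$, and any other coordinates hold further information, such as Brownian increments. Let $P$ be the law of $X=(X_n:n\geq0)$. Write $\F_n=\sigma(X_0,\dots,X_n)$, with $\F_{-1}$ trivial, and $M_n=E(Y\mid\F_n)$.

An \emph{algorithm} has access to independent replications $X^{(1)},X^{(2)},\dots$ of $X$ and to an independent auxiliary random variable. At each step it either reads one new value $X_n^{(i)}$ at cost $t_n$, or stops and returns a number $Z$. Its decisions and its output are arbitrary measurable functions of the auxiliary variable and the values read so far. Replications are numbered in order of first use, and $\tau$ denotes the total cost.

In the \emph{free model} there is no other restriction. It contains the three estimators of \cite{RG}, multilevel Monte Carlo, the estimators of \cite{V,SU}, and all their versions with prior estimation. In the \emph{ordered model}, $X_n^{(i)}$ may be read only after $X_0^{(i)},\dots,X_{n-1}^{(i)}$, as in the coupled sum estimator. Unless a model is named, every statement applies to both.

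An algorithm tailored to one law could simply return $E(Y)$, so a lower bound must involve nearby laws. For $\epsilon\in(0,1)$, let
\[
\Nb_\epsilon(P)=\{Q\ll P:\ |dQ/dP-1|\leq\epsilon\}.
\]
We call an algorithm \emph{stably unbiased} at $P$ if, for some $\epsilon$, it stops almost surely and satisfies $E_Q(Z)=E_Q(Y)$ under every $Q\in\Nb_\epsilon(P)$, with $E_Q(Z^2)$ bounded on $\Nb_\epsilon(P)$. The estimators of \cite{RG} have this property under the summability conditions given there, since a bounded change of density preserves those conditions.

To define $\Gamma$, call a \emph{plan} a deterministic, possibly adaptive, rule $\pi$ that is allowed in the model and reads a positive and bounded number of levels of one replication. Let $\F_\pi$ be the $\sigma$-field generated by what it reads, and let $t_\pi\geq1$ be its expected cost under $P$. A \emph{decomposition} of $U\in L^2(\F_m)$ is a finite sum $U=\sum_j\psi_j$, where $\psi_j\in L^2(\F_{\pi_j})$ and the plans $\pi_j$ read only levels up to $m$. Its \emph{weight} is
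\[
\sum_j\sqrt{t_{\pi_j}\var(\psi_j)}.
\]
A decomposition of a nonconstant $U$ gives a single term estimator. Draw $I=j$ with probability $p_j$ proportional to $\sqrt{\var(\psi_j)/t_{\pi_j}}$, run $\pi_j$, and return
\begin{equation}\label{single}
E(U)+\frac{\psi_j-E(\psi_j)}{p_j}.
\end{equation}
Its conditional mean given $X$ is $U$, and its product of cost and variance is the square of the weight.

Let $W_m(U)$ be the infimum of the weights of all decompositions of $U$, and define
\begin{equation}\label{Gamma}
\Gamma=\Gamma(P)=\lim_{m\to\infty}W_m(M_m)^2\in[0,\infty].
\end{equation}
The limit exists by Lemma \ref{duality} below. We write $\Gamma_f$ and $\Gamma_o$ for the free and ordered constants. Any plan can be replaced by the ordered plan that reads all levels up to the highest one requested, at no more than twice the cost. Together with the triangle inequality for standard deviations, this gives
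\begin{equation}\label{sandwich}
\var(Y)\leq\Gamma_f\leq\Gamma_o\leq2\Gamma_f.
\end{equation}

\section{A lower bound for all algorithms}

Let $\mathcal S$ be the set of bounded functions $s$ of finitely many levels such that $E(s)=0$ and
\begin{equation}\label{score}
E[E(s\mid\F_\pi)^2]\leq t_\pi\quad\text{for every plan }\pi.
\end{equation}
Condition (\ref{score}) says that, when $P$ is perturbed in the direction $s$, no plan gains more than one unit of Fisher information per unit of cost.

\begin{lemma}\label{duality}
For $U\in L^2(\F_m)$ we have $W_m(U)=\sup_{s\in\mathcal S}E(Us)$, and the supremum may be restricted to $\F_m$-measurable $s$. Consequently, $W_m(M_m)$ is nondecreasing in $m$ and
\[
\sqrt\Gamma=\sup_{s\in\mathcal S}E(Ys).
\]
\end{lemma}
\begin{proof}
For any decomposition and any $s\in\mathcal S$, the Cauchy--Schwarz inequality gives
\[
E(Us)=\sum_jE\big[(\psi_j-E\psi_j)E(s\mid\F_{\pi_j})\big]\leq\sum_j\sqrt{t_{\pi_j}\var(\psi_j)}.
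\]

Conversely, $W_m$ is a seminorm on $L^2(\F_m)$, and reading all levels up to $m$ shows that $W_m(V)^2\leq2^{m+1}\var(V)$. By the Hahn--Banach and Riesz theorems, there is $s\in L^2(\F_m)$ with $E(Us)=W_m(U)$ and $|E(Vs)|\leq W_m(V)$ for all $V$. Taking $V=1$ gives $E(s)=0$. Taking $V=E(s\mid\F_\pi)$ gives $E(V^2)\leq\sqrt{t_\pi E(V^2)}$. Hence (\ref{score}) holds for plans that read only levels up to $m$.

Let $\pi$ be any plan, and let $A$ be the event that it requests a level above $m$. Let $\pi'$ follow $\pi$ until the first such request, and then read the remaining levels up to $m$ instead and stop. Since $t_0+\dots+t_m<t_{m+1}$, we have $t_{\pi'}\leq t_\pi$. The event $A$ belongs to both $\F_\pi$ and $\F_{\pi'}$. The two conditional expectations of $s$ agree off $A$, while $E(s\mid\F_{\pi'})=s$ on $A$. By Jensen's inequality,
\[
E[E(s\mid\F_\pi)^2]\leq E[E(s\mid\F_{\pi'})^2]\leq t_\pi.
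\]

Finally, choose a bounded $\F_m$-measurable $s'$ with mean zero and $\|s'-s\|_2\leq\delta$. Since $t_\pi\geq1$, we have $s'/(1+\delta)\in\mathcal S$. Letting $\delta\to0$ proves the first assertion. The second follows because $E(M_ms)=E(Ys)$ for $\F_m$-measurable $s$.
\end{proof}

We next show that an algorithm cannot gain information faster by moving between replications. Fix $s\in\mathcal S$ and $\eta\in(0,1)$. For $|\theta|\,\|s\|_\infty\leq\eta$, let $dP_\theta=(1+\theta s)\,dP$, with expectation $E_\theta$. For a finite set $A$ of levels, fix a version $s_A$ of $E(s\mid X_n,n\in A)$ bounded by $\|s\|_\infty$, with $s_\emptyset=0$. Given an algorithm, let $S_i$ be the value of $s_A$ on replication $i$, where $A$ is the set of levels read from that replication. The \emph{record} of the algorithm consists of its auxiliary variable and all values read.

\begin{lemma}\label{information}
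If the algorithm stops almost surely under $P$ and $P_\theta$, then the law of its record under $P_\theta$ has density
\[
L_\theta=\prod_i(1+\theta S_i)
\]
with respect to its law under $P$. If also $E_\theta(\tau)<\infty$, then $T_i=S_i/(1+\theta S_i)$ and $\Sigma_\theta=\sum_iT_i=\partial_\theta\log L_\theta$ have mean zero under $P_\theta$, and
\[
E_\theta(\Sigma_\theta^2)=\sum_iE_\theta(T_i^2)\leq(1-\eta)^{-2}E_\theta(\tau).
\]
\end{lemma}
\begin{proof}
Let $\mathcal H_k$ be generated by the record after $k$ steps, and define $S_{i,k}$ and $T_{i,k}$ from this partial record. Each request is determined by the preceding record. By induction on $k$, the replications are therefore conditionally independent given $\mathcal H_k$, and each has its original law conditioned on the coordinates read from it. This holds under both $P$ and $P_\theta$. At most $k$ replications have been used, so the density on $\mathcal H_k$ is
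\[
E\Big[\prod_{i\leq k}(1+\theta s(X^{(i)}))\,\Big|\,\mathcal H_k\Big]=\prod_i(1+\theta S_{i,k}).
\]
Restricting to the event that the algorithm has stopped by step $k$, and letting $k\to\infty$, proves the first assertion.

By Bayes' formula, $T_{i,k}$ is the conditional mean under $P_\theta$ of $s(X^{(i)})/(1+\theta s(X^{(i)}))$ given $\mathcal H_k$. Thus each $(T_{i,k}:k\geq0)$ is a bounded martingale starting at zero. Only one of these martingales moves at each step, so
\[
E_\theta\Big[\Big(\sum_iT_{i,k}\Big)^2\Big]=\sum_iE_\theta(T_{i,k}^2).
\]

Now fix the auxiliary variable and all replications other than $i$. The first $k$ steps then either leave replication $i$ untouched, whatever its value, or act on it as a plan $\pi$. In the second case $S_{i,k}=E(s\mid\F_\pi)$. Integrating over replication $i$ alone, we obtain
\[
E_\theta(T_{i,k}^2)=E\left(\frac{S_{i,k}^2}{1+\theta S_{i,k}}\right)\leq\frac{t_\pi}{1-\eta}\leq\frac{E_\theta(\text{cost of }\pi)}{(1-\eta)^2}.
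\]
Integrating over the fixed variables and summing over $i$ gives $\sum_iE_\theta(T_{i,k}^2)\leq(1-\eta)^{-2}E_\theta(\tau)$. The result follows from $L^2$ martingale convergence.
\end{proof}

\begin{thm}\label{lower}
Suppose that $Y_n\to Y$ in $L^2(P)$.
\begin{enumerate}
\item[(a)] Every algorithm that is stably unbiased at $P$ and has $E(\tau)<\infty$ satisfies
\[
E(\tau)\var(Z)\geq\Gamma(P).
\]
\item[(b)] Let $\epsilon\in(0,1)$. Every family of algorithms $(Z_c,\tau_c)$, biased or not, with $\sup_{Q\in\Nb_\epsilon(P)}E_Q(\tau_c)\leq(1+o(1))c$ satisfies
\[
\liminf_{c\to\infty}\ c\sup_{Q\in\Nb_\epsilon(P)}E_Q\big[(Z_c-E_Q(Y))^2\big]\geq\Gamma(P).
\]
\end{enumerate}
\end{thm}
\begin{proof}
Fix a nonzero $s\in\mathcal S$ and note that $\alpha(\theta):=E_\theta(Y)=E(Y)+\theta E(Ys)$. By Lemma \ref{duality}, it is enough to prove both bounds with $(E(Ys))^2$ in place of $\Gamma$.

(a) At most $\tau$ replications are used, so $\sum_iE|S_i|<\infty$. Lemma \ref{information} gives, as $\theta\to0$,
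\[
E(L_\theta-1-\log L_\theta)=\sum_iE[\theta S_i-\log(1+\theta S_i)]=\frac{\theta^2}2(1+O(\theta))E(\Sigma_0^2).
\]
The nonnegative variables $(L_\theta-1-\log L_\theta)/\theta^2$ converge almost surely to $\Sigma_0^2/2$, and hence in $L^1$ by Scheff\'e's lemma. Let $\xi_\theta=(\sqrt{L_\theta}-1)/\theta$. Since $(\sqrt x-1)^2\leq x-1-\log x$, generalized dominated convergence shows that $\xi_\theta\to\Sigma_0/2$ in $L^2$.

For small $\theta\neq0$, unbiasedness gives
\[
E(Ys)=\frac{E_\theta(Z)-E(Z)}\theta=E\big[Z(\sqrt{L_\theta}+1)\xi_\theta\big].
\]
The variables $Z(\sqrt{L_\theta}+1)$ are bounded in $L^2$ and converge almost surely to $2Z$, so they also converge weakly in $L^2$. Hence $E(Ys)=E(Z\Sigma_0)$. As $E(\Sigma_0)=0$ and $E(\Sigma_0^2)\leq E(\tau)$, we obtain $(E(Ys))^2\leq\var(Z)E(\tau)$.

(b) We use the van Trees inequality \cite{GL}. Suppose that the densities of the data are absolutely continuous in $\theta$, with scores of mean zero and Fisher information $\mathcal I(\theta)$. Let $\varphi$ be an absolutely continuous prior density on an interval that vanishes at the endpoints. Then, for every estimator $Z$,
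\[
\int E_\theta[(Z-\alpha(\theta))^2]\varphi(\theta)\,d\theta\geq\frac{(\int\alpha'\varphi)^2}{\int\mathcal I\varphi+\int(\varphi')^2/\varphi}.
\]
Take $\eta\leq\epsilon$, $r=\eta/\|s\|_\infty$, and $\varphi$ proportional to $(r^2-\theta^2)^2$ on $[-r,r]$. Then $\int(\varphi')^2/\varphi=10/r^2$. Lemma \ref{information} verifies the hypotheses and bounds the right-hand side from below by
\[
\frac{(E(Ys))^2}{(1-\eta)^{-2}(1+o(1))c+10/r^2}.
\]
Multiply by $c$, let $c\to\infty$, and then let $\eta\to0$.
\end{proof}

\begin{remark}
Part (a) holds at every budget. Sequential Cram\'er--Rao bounds can fail without some regularity (Simons \cite{S}), which is why we require locally bounded second moments. If $\Gamma=\infty$, part (b) shows that no algorithm has mean squared error $O(c^{-1})$ uniformly near $P$.
\end{remark}

\section{Optimal path-dependent distribution with an infinite horizon}

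In this section we work in the ordered model, where a plan reads levels $0,\dots,\nu$ for a bounded stopping time $\nu$ of $(\F_n)$. We assume that $\var(Y)>0$. Let
\[
D_n=M_n-M_{n-1},\qquad v_n=E(D_n^2\mid\F_{n-1}),\qquad n\geq0,
\]
so that $\sum_nE(v_n)=\var(Y)$. Define the index
\begin{equation}\label{rho}
\rho_n=\esssup_{\nu\geq n}\frac{E(v_n+\dots+v_\nu\mid\F_{n-1})}{E(t_n+\dots+t_\nu\mid\F_{n-1})},\qquad \widetilde F_n=\min_{0\leq j\leq n}\sqrt{\rho_j},
\end{equation}
where $\nu$ ranges over bounded stopping times. Thus $\rho_n$ is the largest variance that further refinement can explain per unit of cost.

A sequence is called predictable if its $n$-th term is $\F_{n-1}$-measurable. A \emph{rule} is a predictable nonincreasing sequence $I$ with values in $\{0,1\}$. For $\lambda>0$, let
\[
r_\lambda(I)=\sum_{n=0}^\infty E[v_n(1-I_n)+\lambda t_nI_n],\qquad R(\lambda)=\inf_Ir_\lambda(I).
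\]
Writing $I_n=\one\{\nu\geq n\}$, we see that
\begin{equation}\label{risk}
R(\lambda)=\inf_\nu E\Big[(Y-M_\nu)^2+\lambda\sum_{n=0}^\nu t_n\Big],
\end{equation}
where $\nu$ is a finite stopping time or the constant $-1$. This is the least risk of predicting $Y$ along one path when computation has price $\lambda$.

\begin{lemma}\label{stopping}
For every $\lambda>0$, the rule $I_n^\lambda=\one\{\widetilde F_n^2>\lambda\}$ satisfies $r_\lambda(I^\lambda)=R(\lambda)$.
\end{lemma}
\begin{proof}
Let $V_n=\esssup_{\nu\geq n}E[\sum_{j=n}^\nu(v_j-\lambda t_j)\mid\F_{n-1}]$, over bounded stopping times. Then $\{V_n>0\}=\{\rho_n>\lambda\}$ almost surely, and $E(V_n^+)\leq\sum_{j\geq n}E(v_j)\to0$. Backward induction on a finite horizon, followed by monotone convergence, gives
\begin{equation}\label{bellman}
V_n=v_n-\lambda t_n+E(V_{n+1}^+\mid\F_{n-1}).
\end{equation}
For any rule $I$, with $I_{-1}=1$, it follows that
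\[
\sum_{n=0}^mE[I_n(v_n-\lambda t_n)]=V_0^+-\sum_{n=0}^mE(I_{n-1}V_n^+-I_nV_n)-E(I_mV_{m+1}^+).
\]
Each $I_{n-1}V_n^+-I_nV_n$ is nonnegative. It vanishes for $I^\lambda$, because $I_n^\lambda=I_{n-1}^\lambda\one\{V_n>0\}$. Letting $m\to\infty$, we obtain $r_\lambda(I)\geq\var(Y)-V_0^+$, with equality for $I^\lambda$.
\end{proof}

The next lemma solves a path-dependent form of the dual problem of Cui et al.\ \cite{CLZZ}. For a predictable nonincreasing sequence $F\geq0$, let
\[
J(F)=\sum_{n=0}^\infty E\left(\frac{v_n}{F_n}+t_nF_n\right),
\]
with $0/0=0$ and $v/0=\infty$ for $v>0$.

\begin{lemma}\label{control}
The sequence $\widetilde F$ minimizes $J$, and $J(\widetilde F)=\int_0^\infty u^{-2}R(u^2)\,du$.
\end{lemma}
\begin{proof}
For $v,t,x\geq0$ we have
\[
\frac vx+tx=\int_0^\infty u^{-2}\big(v\one\{x\leq u\}+u^2t\one\{x>u\}\big)\,du.
\]
By Tonelli's theorem, $J(F)=\int_0^\infty u^{-2}r_{u^2}(\one\{F>u\})\,du$. The integrand is at least $u^{-2}R(u^2)$, with equality for $F=\widetilde F$ by Lemma \ref{stopping}.
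\end{proof}

\begin{thm}\label{index}
Suppose that $Y_n\to Y$ in $L^2(P)$ and $\var(Y)>0$. Then
\begin{equation}\label{formula}
\sqrt{\Gamma_o}=\frac14\int_0^\infty\lambda^{-3/2}R(\lambda)\,d\lambda.
\end{equation}
If this is finite, it equals $\sum_nt_nE(\widetilde F_n)$. In that case, let
\[
F_n^*=\min_{0\leq j\leq n}\sqrt{\rho_j/\rho_0},\qquad N=\sup\{n:F_n^*>\xi\},
\]
where $\xi$ is independent of $X$ and uniform on $(0,1)$. Then the coupled sum estimator
\begin{equation}\label{oracle}
Z^*=M_0+\sum_{n=1}^N\frac{M_n-M_{n-1}}{F_n^*}
\end{equation}
satisfies $E(Z^*\mid X)=Y$, is stably unbiased at $P$, and has $E(\tau)\var(Z^*)=\Gamma_o$.
\end{thm}
\begin{proof}
By Lemma \ref{control} and the substitution $\lambda=u^2$, formula (\ref{formula}) is equivalent to $2\sqrt{\Gamma_o}=J(\widetilde F)$.

Let $s\in\mathcal S$ be $\F_m$-measurable, and put $s_n=E(s\mid\F_n)-E(s\mid\F_{n-1})$. For $0<u<\widetilde F_0$, apply (\ref{score}) to the stopping time $\max\{n\leq m:\widetilde F_n>u\}$. This gives
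\[
\sum_{n\leq m}E\big(s_n^2\one\{\widetilde F_n>u\}\big)\leq\sum_{n\leq m}t_nP(\widetilde F_n>u).
\]
Integrating over $u$ yields $\sum_nE(\widetilde F_ns_n^2)\leq\sum_nt_nE(\widetilde F_n)$. Hence
\[
2E(Ys)=2\sum_nE(D_ns_n)\leq\sum_nE\big(D_n^2/\widetilde F_n+\widetilde F_ns_n^2\big)\leq J(\widetilde F).
\]
By Lemma \ref{duality}, $2\sqrt{\Gamma_o}\leq J(\widetilde F)$.

For the reverse inequality, let $J_m$ and $R_m$ be defined with $M_m$ in place of $Y$. Take a decomposition $M_m=\sum_j\psi_j$ with stopping times $\nu_j$ and expected costs $t_{\pi_j}$. For numbers $a_j>0$, put $F_n=\sum_ja_j\one\{\nu_j\geq n\}$. The increments $d_{j,n}=E(\psi_j\mid\F_n)-E(\psi_j\mid\F_{n-1})$ vanish on $\{\nu_j<n\}$, and they sum over $j$ to $D_n$ for $n\leq m$. The Cauchy--Schwarz inequality gives $D_n^2/F_n\leq\sum_jd_{j,n}^2/a_j$, so
\[
J_m(F)\leq\sum_j\big(\var(\psi_j)/a_j+a_jt_{\pi_j}\big).
\]
Taking the infimum over the $a_j$ and over decompositions, and applying Lemma \ref{control} to $M_m$, we obtain
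\[
\int_0^\infty u^{-2}R_m(u^2)\,du\leq2W_m(M_m).
\]
Since $R_m(\lambda)\geq R(\lambda)-\sum_{n>m}E(v_n)$, Fatou's lemma gives $J(\widetilde F)\leq2\sqrt{\Gamma_o}$.

Now suppose that $\Gamma_o<\infty$. The function $a\mapsto J(a\widetilde F)$ is minimized at $a=1$, so
\[
\sum_nE(v_n/\widetilde F_n)=\sum_nt_nE(\widetilde F_n)=\sqrt{\Gamma_o}.
\]
In particular, $D_n=0$ almost surely on $\{F_n^*=0\}$. The decision to read level $n$ uses only $\xi$ and the lower levels, and $P(N\geq n\mid X)=F_n^*$. Thus $E(\tau)=\sqrt{\Gamma_o}/\widetilde F_0$, and $N$ is finite.

The terms of $Z^*-E(Y)=\sum_{n\geq0}D_n\one\{N\geq n\}/F_n^*$ are martingale differences for the filtration $\F_n\vee\sigma(\xi)$. The series therefore converges in $L^2$, and $\var(Z^*)=\widetilde F_0\sqrt{\Gamma_o}$. Conditioning on $X$ term by term gives $E(Z^*\mid X)=Y$. As only one replication is used, stable unbiasedness follows.
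\end{proof}

\begin{remark}\label{tail}
If $v_n/t_n$ is almost surely nonincreasing for $n\geq m$, then (\ref{rho}) gives $\rho_n=v_n/t_n$ for $n\geq m$. This is the path-dependent counterpart of the tail formula in \cite{ZPW}. If $Y_n=M_n$ and all $v_n$ are deterministic, then $v_n=\beta_n$, the distribution $F^*$ is deterministic, and $g^*=\Gamma_o$.
\end{remark}

\begin{remark}
Replacing $Y_n$ by $M_n$ cannot increase (\ref{varZ}), and turns it into $\sum_nE(v_n)/F_n$. Minimizing $J(aF)$ over $a$ then shows that $g^*\geq\Gamma_o$. If $E(Y_n)\neq E(Y)$ for all $n$, the replacement is a strict improvement. A finite $g^*$ is then attained, by Theorem 3.1 of \cite{K}, so $g^*>\Gamma_o$.
\end{remark}

\begin{remark}
Theorem \ref{lower}(a) is also sharp in the free model whenever $\Gamma_f<\infty$. By (\ref{sandwich}), $Z^*$ exists. Its terms with $n>m$ form a centred estimator with conditional mean $Y-M_m$, fixed expected cost, and variance tending to zero. Add it as one more term to a nearly optimal decomposition of $M_m$, and use (\ref{single}). The resulting products of cost and variance tend to $\Gamma_f$.
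\end{remark}

\section{An adaptive algorithm}

The estimators (\ref{single}) and (\ref{oracle}) depend on $P$. We now learn them from a pilot run, under the following assumption. The algorithm does not use $p$, $q$ or the implied constants.

\begin{assumption}\label{aspt}
For some $p>1/2$ and $q>2$, we have $\|Y_n-Y\|_2=O(2^{-pn})$ and $\sup_nE|Y_n|^q<\infty$.
\end{assumption}

We may take $p\leq1$. Let $[x]_m$ be obtained by clipping each coordinate of $x$ to $[-2^{m^2},2^{m^2}]$ and rounding it down to a multiple of $2^{-m}$. The $\sigma$-fields generated by $[X_n]_m$ increase with $m$ and generate $\sigma(X_n)$. Write
\[
\bar X=([X_0]_m,\dots,[X_m]_m),\qquad\bar Y_n=[Y_n]_m,
\]
and let $\mathcal E_m$ be the finite grid in which $\bar X$ takes values. Under Assumption \ref{aspt},
\begin{equation}\label{round}
\sup_n\|\bar Y_n-Y_n\|_2\leq2^{-m}+O\big(2^{-m^2(q-2)/2}\big)=O(2^{-m}).
\end{equation}

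\begin{lemma}\label{approx}
Under Assumption \ref{aspt}, $\Gamma<\infty$. For every $\delta>0$ and all large $m$, $\bar Y_m$ has a decomposition of weight at most $\sqrt\Gamma+\delta$ whose plans and terms use only the rounded values $[X_n]_m$ of the levels read. It has $O(m)$ terms, each bounded by $O(2^{m^2})$.
\end{lemma}
\begin{proof}
Let $e_l=\sum_{n>l}2^{(n+1)/2}\|\Delta_n\|_2$, which is finite and tends to zero because $p>1/2$. For $s\in\mathcal S$, we have $|E(\Delta_ns)|\leq2^{(n+1)/2}\|\Delta_n\|_2$. Lemma \ref{duality} therefore gives $\sqrt\Gamma\leq e_{-1}$ and $W_l(Y_l)\leq\sqrt\Gamma+e_l$. Fix $l$ with $e_l<\delta/4$, and a decomposition $Y_l=\sum_j\psi_j$ of weight less than $\sqrt\Gamma+\delta/4$.

We approximate each term, first by truncating it. A plan on levels $0,\dots,l$ with a bounded output is described by finitely many measurable functions, which give the next action and the output for each ordered list of levels read. As $r\to\infty$, each of these functions is a limit in probability of functions of the corresponding values $[X_n]_r$, with the same admissible actions or the same bound. By bounded convergence, the costs and outputs of the resulting plans converge in $L^2$. Hence, for some fixed $r$, there are plans $\pi_j'$ and bounded terms $\psi_j'$ that use only the values $[X_n]_r$ and satisfy
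\[
\sum_j\sqrt{t_{\pi_j'}\var(\psi_j')}+2^{(l+1)/2}\Big\|Y_l-\sum_j\psi_j'\Big\|_2\leq\sqrt\Gamma+\delta/2.
\]

For $m\geq\max(l,r)$, use the decomposition
\[
\bar Y_m=\sum_j\psi_j'+\Big(\bar Y_l-\sum_j\psi_j'\Big)+\sum_{n=l+1}^m(\bar Y_n-\bar Y_{n-1}),
\]
where the middle term reads levels $0,\dots,l$ and the $n$-th difference reads levels $0,\dots,n$. By (\ref{round}), its weight is at most $\sqrt\Gamma+\delta/2+e_l+O(2^{-m/2})$.
\end{proof}

For large budgets $c$, fix any $m=m(c)\to\infty$ such that $|\mathcal E_m|\leq c^{1/16}$. Since $|\mathcal E_m|\geq2^{m^2(m+1)}$, we have $2^{m^2}=c^{o(1)}$. Algorithm \ref{algo} estimates the law of $\bar X$, applies the optimal estimator for the estimated law, and spends a vanishing part of the budget on removing the rounding and truncation errors exactly.

\begin{algorithm}
\caption{Adaptive unbiased estimator with budget $c$}
\label{algo}
\begin{algorithmic}[1]
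\State Read levels $0,\dots,m$ of $\lceil\sqrt c\,\rceil$ replications. Let $P_{\rm emp}$ be the empirical law of $\bar X$. With $\eta=c^{-1/8}$, set
\[
\widehat P(x)=\frac{P_{\rm emp}(x)+\eta}{1+\eta|\mathcal E_m|},\qquad x\in\mathcal E_m.
\]
\State Construct the optimal estimator $Z'$ for the target $\bar Y_m$ under $\widehat P$. Use (\ref{oracle}) in the ordered model, and (\ref{single}) with a decomposition of least weight in the free model. Let $\widehat t$ be its expected cost under $\widehat P$.
\State Let $A'$ be the average of $Z'$ over $\lceil c/\widehat t\,\rceil$ new replications.
\State Let $A''$ be the average, over $\lceil c/(m2^m)\rceil$ new replications, of
\[
Z''=Y_m-\bar Y_m+\sum_{j=1}^{K}\frac{\Delta_{m+j}}{G_j}.
\]
Here $K$ is drawn independently each time with $P(K\geq j)=G_j=2^{-j}(j+1)^{-2}$, and levels $0,\dots,m+K$ are read.
\State \Return $Z_c=A'+A''$.
\end{algorithmic}
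\end{algorithm}

Step 2 is a finite problem. In the ordered model, $\rho_n$ is the zero of the decreasing piecewise linear function $\lambda\mapsto V_n$ given by (\ref{bellman}). In the free model there are finitely many plans on $\mathcal E_m$, and terms with the same plan can be merged. After centring the terms, we minimize a norm over a finite-dimensional affine set, so a least weight exists.

Since $\widehat P$ gives positive mass to every point, in both models we have
\begin{equation}\label{pointwise}
E(Z'\mid\bar X)=\bar Y_m\ \text{ at every point of }\mathcal E_m,\qquad\widehat t\,\var_{\widehat P}(Z')=\widehat\Gamma,
\end{equation}
where $\widehat\Gamma$ is the value of $W_m(\bar Y_m)^2$ under $\widehat P$.

\begin{thm}\label{adaptive}
Suppose that $P$ satisfies Assumption \ref{aspt}. In either model, Algorithm \ref{algo} is stably unbiased at $P$, and its total cost $\tau_c$, including the pilot run, satisfies
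\[
\lim_{c\to\infty}E(\tau_c)\var(Z_c)=\lim_{c\to\infty}c\var(Z_c)=\Gamma(P).
\]
Moreover, for every $\epsilon\in(0,1)$,
\[
\sup_{Q\in\Nb_\epsilon(P)}E_Q(\tau_c)\leq(1+o(1))c,\qquad\limsup_{c\to\infty}\ c\sup_{Q\in\Nb_\epsilon(P)}\var_Q(Z_c)\leq(1+\epsilon)^2\Gamma(P).
\]
\end{thm}
\begin{proof}
Let the true law be $Q\in\Nb_\epsilon(P)$. All estimates below are uniform in $Q$.

We begin with Step 4. Absolute convergence in $L^1$ gives $E_Q(Z'')=E_Q(Y-\bar Y_m)$. One copy has expected cost at most $3\cdot2^m$. By (\ref{round}) and Minkowski's inequality,
\[
\|Z''\|_{L^2(Q)}\leq O(2^{-m})+\sum_{j\geq1}O(2^{-p(m+j)})\,2^{j/2}(j+1)=O(2^{-pm}).
\]
Thus Step 4 has expected cost $O(c/m+2^m)=o(c)$, and
\[
c\var_Q(A'')=O\big(m2^{(1-2p)m}\big)=o(1).
\]
Step 1 costs $O(2^m\sqrt c)=o(c)$. By (\ref{pointwise}), the conditional mean of $A'$ given the pilot run is $E_Q(\bar Y_m)$.

Let $\bar Q$ be the law of $\bar X$, and put $\kappa=\max_x\bar Q(x)/\widehat P(x)$. Given the pilot run, the expected cost and the variance of $Z'$ under $Q$ are at most $\kappa$ times their values under $\widehat P$. By (\ref{pointwise}),
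\begin{equation}\label{main}
E_Q(\text{cost of Step 3})\leq cE_Q(\kappa)+2^{m+1},\qquad c\var_Q(A')\leq E_Q(\kappa\widehat\Gamma).
\end{equation}

Let $B$ be the event that $|P_{\rm emp}(x)-\bar Q(x)|\leq\eta$ for all $x$. By Hoeffding's inequality, its complement has probability at most $2c^{1/16}\exp(-2c^{1/4})$. We always have $\kappa\leq2/\eta$ and $\widehat\Gamma\leq2^{m+1}4^{m^2}$. So the complement of $B$ contributes $o(1)$ to $E_Q(\kappa)$ and to $E_Q(\kappa\widehat\Gamma)$. On $B$,
\[
\kappa\leq1+c^{-1/16},\qquad\widehat P(x)\leq\bar Q(x)+2\eta\quad\text{for all }x.
\]

To bound $\widehat\Gamma$ on $B$, take the decomposition of Lemma \ref{approx}. Its weight under $Q$ is at most $(1+\epsilon)(\sqrt\Gamma+\delta)$. The number of its terms, their absolute values and their costs are all at most $c^{o(1)}$. Since $\eta|\mathcal E_m|\leq c^{-1/16}$, passing from $\bar Q$ to $\widehat P$ increases each variance and each expected cost by at most $c^{-1/16+o(1)}$. It therefore increases the weight by at most $c^{-1/32+o(1)}$. Hence, on $B$,
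\[
\sqrt{\widehat\Gamma}\leq(1+\epsilon)(\sqrt\Gamma+\delta)+o(1).
\]

As $A'$ and $A''$ are independent and $\delta$ is arbitrary, (\ref{main}) gives the two uniform bounds. For each fixed $c$, we have also shown that $E_Q(Z_c)=E_Q(Y)$ and that the second moments are bounded in $Q$. So $Z_c$ is stably unbiased. Letting $\epsilon\to0$ gives $\limsup c\var(Z_c)\leq\Gamma$, and Theorem \ref{lower}(a) together with the cost bound gives both limits.
\end{proof}

The definition of $\Gamma$ involves only second moments, so one might expect the condition $q>2$ to be removable. The next result shows that it is not.

\begin{proposition}\label{sharp}
Let $X_n=Y_n$, and consider all laws with $Y_0,Y\in L^2$ and $Y_n=Y$ for $n\geq1$. There is no family of ordered algorithms $(Z_c,\tau_c)$ that, at every such law, is stably unbiased and satisfies $E(\tau_c)\leq(1+o(1))c$ and $c\var(Z_c)\to\Gamma_o$.
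\end{proposition}
\begin{proof}
Suppose that such a family exists. Let $Y_0=j$ with probability $p_j=2^{-j-1}$, $j\geq0$. Put $Y=1$ if $Y_0=0$. If $Y_0=j\geq1$, mark the replication with probability $\eta_j$, and put $Y=\sigma_j\eta_j^{-1/2}$ if it is marked and $Y=0$ otherwise. Here $\sigma_j\in\{-1,0,1\}$. All these laws have $E(Y^2)\leq1$ and $0<\Gamma_o\leq3$. We choose decreasing numbers $\eta_j\in(0,1)$ inductively.

Suppose that $\eta_1,\dots,\eta_{k-1}$ have been chosen. Consider the finitely many laws with $\sigma_j=\pm1$ for $j<k$ and $\sigma_j=0$ for $j\geq k$, which we call truncated. Under one of them, let $n_c$ be the expected number of replications with $Y_0=k$ that are read beyond level $0$. These readings equal zero under all nearby laws, so they can be omitted without changing the output. Theorem \ref{lower}(a) then gives $(E(\tau_c)-2n_c)\var(Z_c)\geq\Gamma_o$, and hence $n_c=o(c)$.

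Choose $c_k>k$ such that, under all these truncated laws,
\[
n_{c_k}\leq c_kp_k^2/k,\qquad E(\tau_{c_k})\leq2c_k.
\]
Choose $\eta_k\leq1/c_k$, and require at the next stage that $\eta_{k+1}\leq\eta_kp_k^2/(2k)$.

Now fix $k$ and signs $\sigma_j=\pm1$ for all $j\neq k$. Run the algorithm with budget $c_k$ under the two laws with $\sigma_k=\pm1$, giving outputs $Z_\pm$, and under the corresponding truncated law. Use the same values of $Y_0$, the same marks and the same auxiliary variable. Let $B$ be the event that the truncated run reads beyond level $0$ in a marked replication with $Y_0\geq k$. That run does not depend on these marks, so
\[
P(B)\leq\eta_kn_{c_k}+2c_k\eta_{k+1}\leq2\eta_kc_kp_k^2/k.
\]
Off $B$ we have $Z_+=Z_-$, while unbiasedness gives $E(Z_+-Z_-)=2p_k\sqrt{\eta_k}$. By the Cauchy--Schwarz inequality,
\[
\var(Z_+-Z_-)\geq4p_k^2\eta_k\left(\frac1{P(B)}-1\right)\geq\frac{2k-1}{c_k}.
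\]
Thus $c_k\var(Z_{c_k})\geq k/4$ for at least one of the two signs.

If all signs are independent and uniform, this inequality holds with probability at least $1/2$ for each $k$. For some sequence of signs it therefore holds for infinitely many $k$. This contradicts $c\var(Z_c)\to\Gamma_o\leq3$.
\end{proof}

\section{Examples}

\subsection{Black--Scholes model}

Let $Y$ be the discounted payoff of a European call and let $Y_n$ be its Milstein approximation, so that Assumption \ref{aspt} holds with $p=1$. Suppose that $X_0$ also records the terminal value of the Brownian motion. Then $Y$ is $\F_0$-measurable and $\Gamma_f=\Gamma_o=\var(Y)$. Without being told that the SDE has an explicit solution, Algorithm \ref{algo} becomes as efficient as exact sampling at the cost of one time step.

\subsection{A payoff resolved at a random level}

The following model imitates a digital option, whose payoff is settled at a coarse level on most paths. Let $Y=\pm1$ with equal probabilities. Let $\Theta\geq1$ be an independent level with $P(\Theta>n)=a^n$, where $0<a<1/2$, and put $X_n=Y_n=Y\one\{\Theta\leq n\}$. Assumption \ref{aspt} holds, $\beta_0=0$, and $\beta_n=(1-a)a^{n-1}$ for $n\geq1$. By the Cauchy--Schwarz inequality,
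\[
g^*\geq\Big(\sum_n\sqrt{t_n\beta_n}\Big)^2=\frac{2(1-a)}{(1-\sqrt{2a})^2}.
\]

On the other hand, $v_0=0$ and $v_n=(1-a)\one\{\Theta\geq n\}$ for $n\geq1$. Remark \ref{tail} gives $\rho_n=v_n/t_n$ for $n\geq1$. Also $\rho_0=(1-a)/3$, attained at $\nu=1$, because all later levels have $v_n/t_n\leq(1-a)/4$. Theorem \ref{index} yields
\[
\Gamma_o=(1-a)\left(\sqrt3+\frac{2a}{1-\sqrt2\,a}\right)^2.
\]
As $a\uparrow1/2$, this stays bounded while $g^*\to\infty$. The gain over the best deterministic distribution is thus unbounded, although the $\beta_n$ are exactly geometric for $n\geq1$.

\subsection{Clark--Cameron model}

Let $Y=\int_0^1B_1\,dB_2$ for independent Brownian motions, as in \cite{CC}. Let $X_n$ contain the Euler approximation and all Brownian increments on the grid of step $h=2^{-n}$. Then $Y-M_n$ is a sum of $2^n$ conditionally independent L\'evy areas, each with conditional variance $(h^2+h|\Delta B|^2)/12$. Hence $\var(Y\mid\F_n)\geq2^{-n}/12$, and (\ref{risk}) gives
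\[
R(\lambda)\geq\min\big(1/2,\sqrt{\lambda/3}\big).
\]
By (\ref{formula}) and (\ref{sandwich}), $\Gamma_f=\Gamma_o=\infty$. No black-box algorithm therefore has mean squared error $O(c^{-1})$ uniformly near this law. This is consistent with the antithetic method of Giles and Szpruch \cite{GS}, which uses a symmetry of the Wiener measure that nearby laws need not share.

\section{Conclusion}

We have determined the best product of cost and variance for stably unbiased black-box algorithms, and shown that allowing bias does not improve it in the local asymptotic minimax sense. In the ordered model, a finite optimum is attained by a coupled sum estimator, once the approximations are replaced by conditional expectations and the distribution of $N$ follows the running minimum of an index. Under Assumption \ref{aspt}, the optimum can be learned with no bias and no first-order loss.

The model charges only for simulation, so it does not count the time needed to construct or evaluate the fitted estimator. It also excludes methods that split paths or use a known law of the inputs, except insofar as they are built into $X$. Theorem \ref{adaptive} gives no rate of convergence, and its grid was chosen to keep the proof simple. We have not tested the algorithm numerically.

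\end{document}
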